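\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ltlG}{\mathbf{G}}
\newcommand{\ltlF}{\mathbf{F}}
\newcommand{\ltlU}{\mathbin{\mathbf{U}}}
\newcommand{\ltlX}{\mathbf{X}}
\newcommand{\acc}{\mathit{acc}}

\begin{document}

\title{A short proof that monitorability of $\omega$-regular languages
  is PSpace-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  A language of infinite words is \emph{monitorable} if every finite
  word has a finite extension that settles membership in the language.
  Bauer stated in 2010 that deciding monitorability is PSpace-complete
  for formulae of linear-time temporal logic (LTL, with next and until),
  for nondeterministic B\"uchi automata, and for $\omega$-regular
  expressions.  His algorithm for LTL calls a liveness test, a problem
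  later found to be ExpSpace-complete, and in 2015 the LTL case was
  listed as open.

  This paper gives a short proof of the statement for all three
  representations.  Read from right to left, a formula or an automaton
  behaves deterministically, and monitorability says that any two states
  of this deterministic system can be driven to equivalent ones by a
  common word.  The resulting algorithm only searches a graph of pairs.
  Each lower bound comes from a single formula or expression.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In runtime verification, a monitor watches a growing finite trace and
reports as soon as all of its infinite continuations satisfy a
specification, or all of them violate it.  For some specifications a
point may come after which neither report can ever be made.  Those for
which this does not happen are called \emph{monitorable}, a notion that
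goes back to Pnueli and Zaks \cite{PZ06} and to Bauer, Leucker and
Schallhart \cite{BLS11}.  Before building a monitor, one would like to
test for this property.

The main theorem of Bauer \cite{Bauer10} says that the test is
PSpace-complete, whether the specification is an LTL formula, a
nondeterministic B\"uchi automaton (NBA), or an $\omega$-regular
expression.  For automata, his argument splits the language into a
safety and a liveness part and constructs an acceptor for good prefixes.
Diekert, Muscholl and Walukiewicz \cite[Prop.~5]{DMW15}, following
\cite{DM12}, give a shorter one, which explores the subset automaton and
calls a universality test for NBAs.

For LTL the situation has been less satisfactory.  The algorithm in
\cite{Bauer10} assumes that liveness of a formula can be decided in
PSpace.  That problem is ExpSpace-complete, as shown by Kupferman and
Vardi \cite{KV15} and by Muscholl and Walukiewicz (see
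\cite[Prop.~6]{DMW15}).  In \cite{DMW15}, monitorability of LTL is left
open between PSpace and ExpSpace, and we know of no later proof of the
PSpace bound.\footnote{We recall that Peled and Havelund \cite{PH19}
  assert ExpSpace-completeness, by a reduction from liveness, but we
  have not been able to re-examine their text.  Since PSpace $\neq$
  ExpSpace, Theorem~\ref{thm:ltl:upper} rules out such a lower bound.
  See also Remark~\ref{rem:live}.}

This paper proves Bauer's theorem in full.  All three upper bounds come
from one criterion, and each direction of the criterion is proved by
choosing a word with a smallest image.  No liveness test, safety-liveness
decomposition or monitor construction is needed, and we invoke neither
complementation nor a universality test for NBAs.

The ingredients have a history.  That the LTL tableau is deterministic
from right to left is well known (cf.\ \cite{CM03}), and Preugschat and
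Wilke \cite{PW13} use such automata, modulo the equivalence $\sim$ below,
to decide definability in fragments of LTL.  Merging states two at a time
is \v{C}ern\'y's classical test for synchronising automata (cf.\
\cite{Volkov08}).  Rampersad, Shallit and Xu \cite{RSX09} apply it to the
related question of whether every word is a factor of a word accepted by
a given deterministic finite automaton.  Closest to our criterion is
\cite[Prop.~3]{DMW15}, where a reset word of the monitor provides a single
extension that works for all prefixes.  The monitor of a formula,
however, may be doubly exponential.  The step taken here is to
characterise monitorability by synchronisation of the \emph{backward}
system, which is only singly exponential.

\paragraph{Outline.}
Sec.~\ref{sec:basics} fixes notation and lists the textbook results we
use.  Sec.~\ref{sec:mon} proves the criterion and turns it into an
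algorithm.  Sec.~\ref{sec:ltl} treats LTL, Sec.~\ref{sec:nba} treats
automata and expressions, and Sec.~\ref{sec:end} concludes.

\section{Notions and notation}
\label{sec:basics}

Let $AP$ be a finite set of atomic propositions and $\Sigma := 2^{AP}$.
The symbols $u,v,x,y,z$ denote finite words over $\Sigma$, and
$w = w_0w_1\ldots$ an infinite one.  LTL formulae are given by
$\varphi ::= p \mid \neg\varphi \mid \varphi\vee\varphi \mid
\ltlX\varphi \mid \varphi\ltlU\varphi$ with $p\in AP$.  They have their
standard semantics over $\Sigma^\omega$, and $\wedge$, $\ltlF$, $\ltlG$
are the usual abbreviations.  An NBA $\cA=(\Sigma,Q,Q_0,\delta,F)$, with
$\delta:Q\times\Sigma\to 2^Q$, accepts $w$ \emph{from} $q$ if some run on
$w$ starts in $q$ and visits $F$ infinitely often.  It accepts $w$ if it
does so from a state in $Q_0$.  We write $\cL(\cdot)$ for the language of
a formula, automaton or expression.

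\begin{definition}
  Let $L\subseteq\Sigma^\omega$.  A finite word $u$ is \emph{good} if
  $u\Sigma^\omega\subseteq L$, \emph{bad} if
  $u\Sigma^\omega\cap L=\emptyset$, and \emph{determined} if it is good
  or bad.  $L$ is \emph{monitorable} if for every $u$ there is a $v$
  such that $uv$ is determined.
\end{definition}

The \emph{monitorability problem} asks whether the language of a given
formula, NBA or expression is monitorable.  Hardness refers to
polynomial-time many-one reductions.  We use the following standard facts
and no others.
\begin{itemize}
\item NPSpace $=$ PSpace \cite{Savitch70}.
\item Satisfiability of LTL formulae is PSpace-complete \cite{SC85}.
\item It is PSpace-complete whether a regular expression over a
  two-letter alphabet $\Gamma$ denotes $\Gamma^\ast$
  \cite[Problem AL9]{GJ79}.
\item An $\omega$-regular expression can be converted into an equivalent
  NBA in polynomial time (cf.\ \cite{Thomas90}).
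\item If the two-element subsets of $\mathbb{N}$ are coloured with
  finitely many colours, then there is an infinite set all of whose
  two-element subsets have the same colour (Ramsey's theorem
  \cite{Ramsey30}).
\end{itemize}

\section{When can two futures be merged?}
\label{sec:mon}

Let us fix $L\subseteq\Sigma^\omega$.  We describe each infinite word by
a finite amount of information that can be updated when a letter is put
in front of it.

\begin{definition}
  A \emph{type map} for $L$ is a surjection $\tau:\Sigma^\omega\to T$
  onto a finite set of \emph{types}, such that
  \begin{itemize}
  \item $\tau(aw)$ depends only on the letter $a$ and on $\tau(w)$, and
  \item whether $w\in L$ depends only on $\tau(w)$.
  \end{itemize}
  The types of words in $L$ are called \emph{accepting}.  Two types
  \emph{agree} if both are accepting or neither is.
\end{definition}

Let $\tau$ be a type map for $L$.  By the first condition,
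$u\cdot\tau(w):=\tau(uw)$ is well defined for every finite word $u$, and
$uv\cdot t=u\cdot(v\cdot t)$.  The set $u\cdot T$ consists of exactly the
types of the words in $u\Sigma^\omega$.  Hence
\begin{equation}
  \label{eq:det}
  u \text{ is determined} \quad\Longleftrightarrow\quad
  \text{all types in } u\cdot T \text{ agree.}
\end{equation}
Write $s\sim t$ if $u\cdot s$ and $u\cdot t$ agree for every
$u\in\Sigma^\ast$.  This is an equivalence relation on $T$, and $s\sim t$
implies $v\cdot s\sim v\cdot t$ for every $v$.  We say that $v$
\emph{merges} $s$ and $t$ if $v\cdot s\sim v\cdot t$.

\begin{lemma}
  \label{lem:nec}
  If $L$ is monitorable, then any two types are merged by some word.
\end{lemma}

\begin{proof}
  Choose $v$ such that $v\cdot T$ has as few elements as possible.  For
  every $x$ we have $vx\cdot T=v\cdot(x\cdot T)\subseteq v\cdot T$, and
  therefore $vx\cdot T=v\cdot T$ by minimality.

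  Let $u$ be arbitrary.  As $L$ is monitorable, $uvx$ is determined for
  some $x$.  But $uvx\cdot T=uv\cdot T$, so by \eqref{eq:det} all types
  in $uv\cdot T$ agree.  Since this holds for every $u$, the word $v$
  merges any two types.
  \qed
\end{proof}

\begin{lemma}
  \label{lem:suf}
  If any two types are merged by some word, then $L$ is monitorable.
\end{lemma}

\begin{proof}
  Choose $z$ such that $z\cdot T$ meets as few $\sim$-classes as
  possible.  Suppose that it contains types $s\not\sim t$, and let $v$
  merge them.  The word $v$ maps each class into a class, and it maps the
  classes of $s$ and $t$ into the same one.  So $vz\cdot T$ meets fewer
  classes than $z\cdot T$, a contradiction.

  Thus $z\cdot T$ lies within one class.  For every $u$, all types in
  $uz\cdot T$ then agree, and $uz$ is determined by \eqref{eq:det}.
  \qed
\end{proof}

\paragraph{Examples.}
For $\ltlG\ltlF q$, the truth value of the formula itself is a type map.
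Every letter fixes both types, so they cannot be merged, and the formula
is not monitorable.  For $\ltlF p\vee\ltlG\ltlF q$, take the pair of
truth values of the two disjuncts.  The letter $\{p\}$ sends every type
to $(1,0)$ or $(1,1)$.  These two types are accepting and fixed by all
letters, hence equivalent, and the formula is monitorable.

\medskip
The criterion involves only two types at a time, which is what keeps the
space small.

\begin{proposition}
  \label{prop:alg}
  Consider a class of specifications, each of which has a type map whose
  types are subsets of a set $S$ computable in polynomial time.  Suppose
  that, given the specification,
  \begin{enumerate}
  \item[(i)] for $a\in\Sigma$ and $t\in T$, one can compute $a\cdot t$
    and decide whether $t$ is accepting in polynomial time, and
  \item[(ii)] for $t\subseteq S$, one can decide whether $t\in T$ in
    polynomial space.
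  \end{enumerate}
  Then the monitorability problem of this class is in PSpace.
\end{proposition}

\begin{proof}
  For types $s,t$, write $(s,t)\leadsto(s',t')$ if
  $(s',t')=(v\cdot s,v\cdot t)$ for some $v$.  This can be verified by
  guessing $v$ from its last letter to its first, storing only the
  current letter and the current pair.  By (i), the relation $\leadsto$
  is thus decidable in NPSpace $=$ PSpace.  By Lemmas~\ref{lem:nec}
  and~\ref{lem:suf}, $L$ is monitorable if and only if
  \begin{quote}
    for all $s,t\in T$\\
    there are $s',t'$ with $(s,t)\leadsto(s',t')$ such that\\
    all $s'',t''$ with $(s',t')\leadsto(s'',t'')$ agree.
  \end{quote}
  Three nested loops over pairs of subsets of $S$ check this in
  polynomial space.  The outermost loop uses (ii) to skip the subsets
  that are not types.
  \qed
\end{proof}

\section{Monitorability of LTL formulae}
\label{sec:ltl}

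\begin{theorem}
  \label{thm:ltl:upper}
  Whether an LTL formula is monitorable can be decided in polynomial
  space.
\end{theorem}

\begin{proof}
  Let $S$ be the set of subformulae of the given formula $\varphi$, let
  \[
  \tau(w):=\{\psi\in S\mid w\models\psi\},
  \]
  and let $T$ be the image of $\tau$.  Then $w\in\cL(\varphi)$ if and
  only if $\varphi\in\tau(w)$.  The set $t'=\tau(aw)$ is obtained from
  $a$ and $t=\tau(w)$ by the following rules, applied to smaller
  subformulae first:
  \[
  \begin{array}{rcl}
    p\in t' &\ \Leftrightarrow\ & p\in a,\\
    \neg\psi\in t' &\Leftrightarrow& \psi\notin t',\\
    \psi\vee\chi\in t' &\Leftrightarrow& \psi\in t' \text{ or } \chi\in t',\\
    \ltlX\psi\in t' &\Leftrightarrow& \psi\in t,\\
    \psi\ltlU\chi\in t' &\Leftrightarrow& \chi\in t', \text{ or both }
      \psi\in t' \text{ and } \psi\ltlU\chi\in t.
  \end{array}
  \]
  So $\tau$ is a type map and satisfies condition (i) of
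  Proposition~\ref{prop:alg}.  A set $t\subseteq S$ is a type if and only
  if
  $\bigwedge_{\psi\in t}\psi\wedge\bigwedge_{\psi\in S\setminus t}\neg\psi$
  is satisfiable.  This formula has size $O(|\varphi|^2)$, which gives
  (ii).
  \qed
\end{proof}

For hardness we reduce from unsatisfiability, as in \cite{Bauer10}, but
with a different formula.\footnote{The formula used there is
  $\ltlG a\vee\ltlG\ltlF(a'\wedge\varphi)$.  For the satisfiable
  $\varphi=a\wedge\ltlX\ltlG\neg a$ it is equivalent to $\ltlG a$ and
  hence monitorable, so a change is needed.  PSpace-hardness is also
  recorded in \cite[Remark~3]{DMW15}.}

\begin{theorem}
  \label{thm:ltl}
  Deciding whether an LTL formula is monitorable is PSpace-complete.
\end{theorem}

\begin{proof}
  Only hardness remains.  Given $\varphi$, take a new proposition $p$
  and let
  \[
  \psi:=\ltlF(\varphi\wedge\ltlG p).
  \]
  If $\varphi$ is unsatisfiable, then $\cL(\psi)=\emptyset$, which is
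  monitorable.  Otherwise $\varphi\wedge\ltlG p$ has a model $w$, as $p$
  does not occur in $\varphi$.  For every $u$ we then have
  $uw\models\psi$ and $u\emptyset^\omega\not\models\psi$.  So no word is
  determined, and $\psi$ is not monitorable.  Unsatisfiability is
  PSpace-hard because PSpace is closed under complement.
  \qed
\end{proof}

\begin{remark}
  \label{rem:live}
  Theorem~\ref{thm:ltl:upper} does not conflict with the
  ExpSpace-hardness of liveness, i.e., of the absence of bad prefixes.  A
  bad prefix must make all types non-accepting at once.  This cannot be
  arranged one type after another, since a further letter may make a
  non-accepting type accepting.  Merged types, in contrast, stay merged.
  The same gap, one exponential lower, separates suffix universality from
  factor universality for deterministic finite automata \cite{RSX09}.

  One might try to reduce the existence of a good prefix for a
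  satisfiable $\varphi$ to the monitorability of $\ltlF\varphi$, but this
  fails.  The formula $\varphi=(p\leftrightarrow\ltlG\ltlF q)$ has no
  good prefix, whereas every word ending in $\{p\}\emptyset$ is good for
  $\ltlF\varphi$.
\end{remark}

\section{Monitorability of B\"uchi automata and expressions}
\label{sec:nba}

The same algorithm applies to automata, with states in place of
subformulae.  To recognise the types, we use B\"uchi's classical
factorisation of an infinite word (cf.\ \cite{SVW87,Thomas90}), which is
short enough to include.

\begin{theorem}
  \label{thm:nba:upper}
  Whether an NBA or an $\omega$-regular expression is monitorable can be
  decided in polynomial space.
\end{theorem}

\begin{proof}
  An expression is first converted into an NBA.  Given
  $\cA=(\Sigma,Q,Q_0,\delta,F)$, let $S:=Q$, let
  \[
  \tau(w):=\{q\in Q\mid \cA \text{ accepts } w \text{ from } q\},
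  \]
  and let $T$ be the image of $\tau$.  Then $w\in\cL(\cA)$ if and only if
  $\tau(w)\cap Q_0\neq\emptyset$, and
  $\tau(aw)=\{q\mid\delta(q,a)\cap\tau(w)\neq\emptyset\}$.  So $\tau$ is
  a type map and satisfies condition (i) of Proposition~\ref{prop:alg}.

  For (ii), associate with each nonempty word $y$ a graph $G_y$ on $Q$.
  It has an edge from $q$ to $q'$ if some run on $y$ leads from $q$ to
  $q'$, and this edge is \emph{marked} if some such run takes a
  transition into $F$.  Let $\acc(G_y)$ be the set of states from which
  a cycle through a marked edge is reachable in $G_y$.  In polynomial
  time one can compute $G_{ya}$ from $G_y$ and $a$, and $\acc(G_y)$ from
  $G_y$.

  If $y_1,y_2,\ldots$ all have the same graph $G$, then
  $\tau(y_1y_2\ldots)=\acc(G)$.  Indeed, an accepting run, cut at the
  block boundaries, gives a path in $G$ with infinitely many marked
  edges, and every such path expands to an accepting run.  Now take any
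  $w$ and colour each pair $i<j$ with the graph of $w_i\ldots w_{j-1}$.
  Ramsey's theorem gives a factorisation $w=xy_1y_2\ldots$ in which all
  $y_k$ have the same graph, so that $\tau(w)=x\cdot\acc(G_{y_1})$.
  Conversely, $x\cdot\acc(G_y)$ is always a type, namely
  $\tau(xy^\omega)$.  Therefore
  \[
  T=\{\,x\cdot\acc(G_y)\mid x\in\Sigma^\ast,\ y\in\Sigma^+\,\}.
  \]
  To verify $t\in T$, guess $y$ letter by letter, storing only its graph.
  Then guess $x$ from right to left, applying its letters to
  $\acc(G_y)$, and compare the result with $t$.  This is an NPSpace
  procedure, which gives (ii).
  \qed
\end{proof}

The following reduction is essentially that of \cite[Prop.~5]{DMW15}.
Written as an expression, it covers both representations at once.

\begin{theorem}
  \label{thm:nba}
  Deciding monitorability is PSpace-complete both for NBAs and for
  $\omega$-regular expressions.
\end{theorem}

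\begin{proof}
  By Theorem~\ref{thm:nba:upper} and the conversion of expressions into
  NBAs, it remains to show hardness for expressions.  Take two atomic
  propositions, name the four letters of $\Sigma$ as $a,b,c,d$, and let
  $\Gamma:=\{a,b\}$ and $\Delta:=\{c,d\}$.  Given a regular expression
  $r$ over $\Gamma$, let
  \[
  E:=r\,\Delta\,\Sigma^\omega+\Sigma^\ast c^\omega .
  \]
  If $\cL(r)=\Gamma^\ast$, then the first summand contains every infinite
  word with a letter from $\Delta$.  So $uc$ is good for every $u$, and
  $E$ is monitorable.  Otherwise pick
  $x\in\Gamma^\ast\setminus\cL(r)$.  No word beginning with $xc$ belongs
  to the first summand.  For every $v$ we thus have
  $xcvc^\omega\in\cL(E)$ and $xcva^\omega\notin\cL(E)$.  So $xc$ has no
  determined extension, and $E$ is not monitorable.
  \qed
\end{proof}

\section{Conclusions}
\label{sec:end}

Theorems~\ref{thm:ltl} and~\ref{thm:nba} together are the main theorem
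stated in \cite{Bauer10}: monitorability is PSpace-complete for LTL
formulae, NBAs and $\omega$-regular expressions.  In particular, the gap
for LTL left in \cite{DMW15} closes at PSpace.  All that the upper bounds
need to know about monitorability is contained in Lemmas~\ref{lem:nec}
and~\ref{lem:suf}.  The representation of the language enters only
through the update rule for types and the test of whether a given set is
a type.

\end{document}
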